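# Near-Optimal Private Evaluation of Vector-Valued Black-Box Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Private black-box evaluation allows a curator to release an estimate of $f(x)$ for a dataset $x$ without analyzing or trusting the function $f$. The curator runs $f$ on the subsets of $x$ that miss at most $\lambda$ records, and the error is compared with the spread of the resulting values. This problem is well understood for real-valued functions. For functions with values in $\mathbb R^d$, recent work returns a point in the convex hull of these values, but requires $\lambda$ to grow with $d$.

We determine the best ratio between the Euclidean error and the radius of the smallest ball containing the values. Under $(\varepsilon,\delta)$-differential privacy with $\delta\le\varepsilon/\sqrt d$, and for every $\lambda$ above a threshold that does not depend on $d$, this ratio is
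$$1+\frac{\sqrt{d\min\{\lambda,d\}}}{\varepsilon\lambda},$$
up to a constant factor when $\lambda\ge d$ and up to a factor $O(\sqrt{\log(1/\delta)})$ when $\lambda<d$. The lower bound already holds for the mean.

Our main technical contribution is a rule that selects a convex combination of the values and moves by only $O(1/\sqrt\lambda)$ times the radius when a record is added, in any dimension. The same rule makes every bounded Hilbert-space-valued learning algorithm stable against the deletion of any single record, at the optimal rate.

## 1 Introduction

Differential privacy [10] is the standard guarantee for releasing statistics and models computed from sensitive data. The usual way to achieve it is to add noise proportional to the sensitivity of the released function. This requires a bound on the sensitivity that holds for all datasets. Such a bound is often unavailable, for example when the function is a training pipeline or a program submitted by an untrusted analyst. Even when a bound is known, it may be far larger than the variation of the function near the actual dataset.

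Private black-box evaluation addresses both difficulties. The evaluator queries the function on large subsets of the data. It must be private for every function, and it should be accurate whenever the answers are close to each other. Linder, Raskhodnikova, Smith and Steinke [15] solved this problem for real-valued functions: their output lies between the smallest and the largest answer. Afzali, Ashtiani and Smith [1] recently extended this guarantee to vectors, replacing the interval by the convex hull. In their approach, the number of records that may be deleted, called the *locality*, grows with the dimension. In machine learning, however, the dimension of a model often exceeds the size of the whole dataset.

In this work, we ask how accurately a vector-valued function can be evaluated at a given locality, including a locality far below the dimension. To our knowledge, this trade-off was open. We determine it for the Euclidean norm, up to a factor $O(\sqrt{\log(1/\delta)})$.

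### 1.1 The benefits of a relative guarantee

We measure the error relative to the radius of the smallest ball that contains the values of $f$ on all subsets missing at most $\lambda$ records. This radius depends only on records that are present. It is therefore unaffected by extreme records that could have been added, which often make the usual sensitivity infinite.

A large radius means that a few individuals can change the answer substantially, and an evaluator is then allowed a large error. A small radius means that the answer is a property of the dataset as a whole. The evaluator must then be accurate, although nobody has told it that the radius is small or where the ball lies.

### 1.2 Contributions

Throughout the paper, let
$$\Gamma=\frac{\sqrt{d\min\{\lambda,d\}}}{\varepsilon\lambda}.$$

Our first main contribution is a pair of deterministic rules that select a point in the convex hull of the queried values. If the values lie in a ball of radius $s$ with unknown center, then adding an arbitrary record moves the first point by $O(s/\sqrt\lambda)$ and the second by $O(s\sqrt d/\lambda)$. Neither rule looks for a point common to the hulls of many subsets. They therefore avoid the factor $d$ that Helly's theorem would cost.

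Our second main contribution is almost tight bounds on the approximation ratio. We give an evaluator whose output is within $O(\Gamma\sqrt{\log(1/\delta)})$ radii of the convex hull. Its ratio is thus $2+O(\Gamma\sqrt{\log(1/\delta)})$. A variant has ratio $O(1+d/(\varepsilon\lambda))$. We complement these results with a lower bound of $\Omega(1+\Gamma)$ for every private algorithm for the mean, and show that the additive constant $2$ is also necessary. In particular, above the dimension-free threshold on $\lambda$, a constant ratio is achievable exactly when $\lambda=\Omega(d/\varepsilon)$.

Finally, we apply the first selection rule to the stability of learning algorithms.

Three limitations remain. For $\lambda<d$, the bounds differ by a factor $O(\sqrt{\log(1/\delta)})$. Our private output is close to the convex hull but need not lie in it, so we do not determine the locality needed for the exact guarantee of [1]. Moreover, our evaluators may query all subsets that miss at most $\lambda$ records, and we make no claim of computational efficiency.

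### 1.3 Related Work

Nissim, Raskhodnikova and Smith [16] introduced the sample-and-aggregate framework, which privatizes a black box by running it on small disjoint parts of the data. Raskhodnikova and Smith [17] and Fang, Dong and Yi [12] gave guarantees that depend only on the effect of deleting records. Dick et al. [9] used the behavior on large subsets to define instance optimality, and obtained algorithms for real-valued data.

For a function with finite range $Y\subset\mathbb R$, the evaluator of Linder et al. [15] has locality $\varepsilon^{-1}\log(1/\delta)\,2^{O(\log^*|Y|)}$. It can be applied to each coordinate of a vector. The privacy budget must then be divided among the coordinates, and the output is only known to lie in a bounding box.

Kohli and Laskowski [14] and Ghazi et al. [13] handle vector-valued functions when a bound on the local effect of deletions is supplied. Their noise does not decrease when the same radius is known to hold for more deletions. Afzali et al. [1] reduce evaluation inside the convex hull to private quasi-concave optimization, and show that the two tasks are equivalent up to a factor of the dimension. Their result recovers the center-point guarantees of Beimel et al. [2], whose algorithm uses about $d^{2.5}$ records.

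We use several known ideas:

- The covering-ball benchmark and its comparison with validity conditions were used for the centroid in Byzantine aggregation by Cambus and Melnyk [6] and Cambus et al. [7].
- Maximizing over subsets with a price per deleted record appears in [17]. A noisy lower bound on the subset size appears in [14, 15].
- Our second selection rule is a functional Steiner point in the sense of Sellke [18], applied to a function that is neither convex nor concave.
- Lemma 3.8 combines a deletion score as in [12] with a restricted exponential mechanism as in [3].
- Lemma 3.10 is a fingerprinting argument [4], in the score form of [5].

The main new ingredient is the potential in Lemma 3.3. It is both strongly convex and decreasing under set inclusion, and its minimizer is the center of the minimum covering ball.

## 2 Model and Definitions

A dataset is a finite subset of a universe of records. Two datasets are *neighbors* if one is obtained from the other by adding a record. We assume $0<\varepsilon\le1$ and $0<\delta\le1/20$. All norms of vectors are Euclidean, and $B(o,s)$ is the closed ball with center $o$ and radius $s$.

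Two distributions $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon Q(E)+\delta$ for every event $E$, and the same holds with $P$ and $Q$ exchanged. Integrating over level sets then gives
$$\mathbb E_P h\le e^\varepsilon\,\mathbb E_Q h+\delta H\qquad\text{whenever }0\le h\le H. \tag{1}$$

An *evaluator* receives a dataset $x$ and query access to a function $f$ from datasets to $\mathbb R^d$. It is *private* if, for every $f$, its output distributions on any two neighbors are $(\varepsilon,\delta)$-close. For an integer $\lambda\ge1$, it is *$\lambda$-local* if it only queries sets $u\subseteq x$ with $|x\setminus u|\le\lambda$.

We use the following standard facts. The first three can be found in [11], and the last in [8].

- **Gaussian mechanism.** If $0<\varepsilon'<1$, $\|g-g'\|\le\Delta$ and $\sigma>\Delta\sqrt{2\ln(1.25/\delta')}/\varepsilon'$, then $N(g,\sigma^2I)$ and $N(g',\sigma^2I)$ are $(\varepsilon',\delta')$-close.
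- **Sparse vector.** Suppose that each query in a list changes by at most $1$ between neighbors. Add Laplace noise of scale $4/\varepsilon'$ to each query and of scale $2/\varepsilon'$ to a fixed threshold. Reporting the first noisy query that is at most the noisy threshold, or that there is none, is $(\varepsilon',0)$-differentially private.
- **Composition.** The privacy parameters of adaptively composed mechanisms add up.
- **Gaussian matrices.** An $n\times d$ matrix with independent standard Gaussian entries has operator norm at most $\sqrt n+\sqrt d+t$ with probability at least $1-e^{-t^2/2}$.

### 2.1 Approximation ratio

**Definition 2.1 (Candidate values).** The set of candidate values of $f$ at $x$ is
$$S_\lambda(x)=\{f(u):u\subseteq x,\ |x\setminus u|\le\lambda\}.$$

**Definition 2.2 (Covering radius).** For a finite set $V\subset\mathbb R^d$, let $\operatorname{rad}V$ be the radius of the smallest ball containing $V$, with $\operatorname{rad}\emptyset=0$. We write $\operatorname{Rad}(x)=\operatorname{rad}S_\lambda(x)$.

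The evaluator has to find the scale of the candidate values privately. We therefore fix public numbers $0<a\le b$, the smallest and the largest scale of interest. Our bounds depend on them only through $\log\log(b/a)$. No bound on the location of the values is needed, and privacy must hold even if the radius exceeds $b$. Put
$$r(x)=\max\{\operatorname{Rad}(x),a\}.$$

**Definition 2.3 (Approximation).** An evaluator $M$ is an *$\alpha$-approximation for $f$* if
$$\Pr\big[\|M(x)-f(x)\|\le\alpha\,r(x)\big]\ge 9/10$$
for every $x$ with $\operatorname{Rad}(x)\le b$. It is an *$\alpha$-approximation* if this holds for every $f$.

### 2.2 Validity conditions

**Definition 2.4 (Validity).** A point satisfies *box validity* at $x$ if it lies in the smallest axis-parallel box containing $S_\lambda(x)$. It satisfies *convex validity* if it lies in $\operatorname{conv}S_\lambda(x)$. It satisfies *$\rho$-relaxed convex validity* if its distance from $\operatorname{conv}S_\lambda(x)$ is at most $\rho\,r(x)$.

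## 3 Approximation in private black-box evaluation

We first relate the validity conditions to the approximation ratio. We then construct points of the convex hull that have low sensitivity, and use them to obtain private evaluators. The matching lower bounds follow. The section ends with the application to learning algorithms.

### 3.1 What the validity conditions imply

**Lemma 3.1.** A point with $\rho$-relaxed convex validity is within $(2+\rho)\,r(x)$ of $f(x)$. A point with box validity can be at distance $\sqrt d\cdot\operatorname{Rad}(x)$ or more from $f(x)$.

*Proof.* The convex hull contains $f(x)$ and lies in a ball of radius $\operatorname{Rad}(x)$. This proves the first claim.

For the second, let $x=\{p_1,\dots,p_d\}$, let $f(x\setminus\{p_i\})$ be the $i$th unit vector, and let $f$ be zero elsewhere. Then $\operatorname{Rad}(x)\le1$, and $(1,\dots,1)$ lies in the box. ∎

It therefore suffices to find a point of the convex hull that can be released with little noise. The center of the minimum covering ball is not such a point, since one added record can move it arbitrarily far.

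### 3.2 Stable points of the convex hull

In this subsection, fix integers $k\ge1$ and $\ell$, where $\ell$ may be negative, and a scale $s>0$. For a dataset $z$, define
$$V(z)=\{f(u):u\subseteq z,\ |u|\ge\ell\}.$$
These sets increase with $z$, and $V(z)$ is nonempty when $|z|\ge\ell$. Let
$$q_s(x)=\min\{|x\setminus z|:z\subseteq x,\ \operatorname{rad}V(z)\le s\}.$$
For $x'=x\cup\{p\}$, we have
$$q_s(x)\le q_s(x')\le q_s(x)+1. \tag{2}$$
Indeed, a feasible subset of $x'$ stays feasible when $p$ is removed, and a feasible subset of $x$ is also a feasible subset of $x'$.

Call $x$ *regular* if $|x|\ge\ell+6k$ and $q_s(x)\le k$. For a regular $x$, we fix a subset $z^*\subseteq x$ and a point $o$ such that
$$|x\setminus z^*|\le k\qquad\text{and}\qquad V^*:=V(z^*)\subseteq B(o,s).$$
The objects $z^*$ and $o$ are used only in the analysis.

A *potential* assigns a real number $\Psi(V,c)$ to each nonempty finite set $V$ and each point $c$, and is decreasing in the set:
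$$V\subseteq W\quad\Longrightarrow\quad\Psi(W,c)\le\Psi(V,c).$$
Given a potential and a price $\gamma>0$ per deleted record, define for every $x$ with $|x|\ge\ell+6k$
$$Z(x)=\{z\subseteq x:|z|>\ell+k\},\qquad F_x(c)=\max_{z\in Z(x)}\Big(\Psi(V(z),c)-\gamma\,|x\setminus z|\Big).$$

The next lemma compares these functions for two neighbors. It makes no assumption on the values of $f$ on sets that contain the new record.

**Lemma 3.2 (Comparison of neighbors).** Let $x$ be regular and let $x'=x\cup\{p\}$ with $p\notin x$.

1. For every $z\in Z(x')$, the set $V(z)$ intersects $V^*$.
2. For every $c$, we have $F_{x'}(c)\ge F_x(c)-\gamma$.
3. We have $F_{x'}(c)\le F_x(c)$ at every point $c$ that satisfies
$$\Psi(\{v\},c)\le\Psi(V^*,c)+4k\gamma\qquad\text{for all }v\in V^*. \tag{3}$$

*Proof.* Since $|x'\setminus z^*|\le k+1$, every $z\in Z(x')$ satisfies $|z\cap z^*|\ge\ell$. Thus $f(z\cap z^*)$ belongs to both $V(z)$ and $V^*$, which proves the first claim.

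The second claim holds because $Z(x)\subseteq Z(x')$, and each $z\in Z(x)$ misses exactly one more record of $x'$ than of $x$.

For the third claim, consider the term of $F_{x'}(c)$ indexed by some $z\in Z(x')$. Suppose first that $z\setminus\{p\}\in Z(x)$. Removing $p$ cannot decrease the potential, and $|x\setminus(z\setminus\{p\})|\le|x'\setminus z|$. The term is hence at most $F_x(c)$.

Otherwise, $p\in z$ and $|z|=\ell+k+1$, so that $|x'\setminus z|\ge5k$. Choose $v\in V(z)\cap V^*$. By (3), the term is at most
$$\Psi(\{v\},c)-5k\gamma\le\Psi(V^*,c)-k\gamma\le F_x(c),$$
where the last step uses $z^*\in Z(x)$. ∎

We would like to minimize $F_x$ and to deduce stability from strong convexity. The usual objective for the covering ball, $\max_{v\in V}\|c-v\|^2$, is strongly convex but increases with $V$. The squared distance to $\operatorname{conv}V$ decreases with $V$ but is not strongly convex. Subtracting a variance term yields both properties.

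For a probability distribution $\pi$ on $V$, write $m_\pi=\mathbb E_{w\sim\pi}w$ and $\operatorname{Var}\pi=\mathbb E_{w\sim\pi}\|w-m_\pi\|^2$.

**Lemma 3.3 (Dimension-free selection).** Let
$$\Psi(V,c)=\min_{\pi\text{ on }V}\Big(\|c-m_\pi\|^2-\operatorname{Var}\pi\Big),\qquad\gamma=\frac{4s^2}{k}.$$
Then $F_x$ has a unique minimizer $g_1(x)$, and $g_1(x)\in\operatorname{conv}V(x)$. If $x$ is regular and $x'=x\cup\{p\}$, then
$$\|g_1(x')-g_1(x)\|\le\frac{2s}{\sqrt k}.$$

*Proof.* Enlarging $V$ enlarges the set of distributions, so $\Psi$ is a potential. Expanding the squares gives
$$\Psi(V,c)=\tfrac12\|c\|^2+\min_{\pi\text{ on }V}\Big(2\|m_\pi-c/2\|^2-\mathbb E_{w\sim\pi}\|w\|^2\Big). \tag{4}$$
The expression in parentheses is jointly convex in $(\pi,c)$, so its minimum over $\pi$ is convex in $c$. A maximum of convex functions is convex, and therefore $F_x(c)-\frac12\|c\|^2$ is convex. Consequently, $F_x$ has a unique minimizer, and
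$$F_x(c)\ge F_x(g_1(x))+\tfrac12\|c-g_1(x)\|^2\qquad\text{for all }c. \tag{5}$$

Projecting $c$ onto $\operatorname{conv}V(x)$ does not increase its distance to any mean $m_\pi$ that occurs in $F_x$. It thus does not increase $F_x$. By uniqueness, $g_1(x)\in\operatorname{conv}V(x)$.

Now let $x$ be regular. The potential is invariant under a common translation of $V$ and $c$, so we may assume $o=0$. Write $c=g_1(x)$ and $c'=g_1(x')$.

We first bound $\|c\|$. By Lemma 3.2(1), each $V(z)$ with $z\in Z(x)$ contains a point of norm at most $s$. Hence $F_x(0)\le s^2$. On the other hand, (4) gives
$$F_x(c)\ge\Psi(V^*,c)-k\gamma\ge\tfrac12\|c\|^2-5s^2.$$
Since $F_x(c)\le F_x(0)$, we obtain $\|c\|\le\sqrt{12}\,s$.

We next check (3) at $c$. For $v\in V^*$ and any distribution $\pi$ on $V^*$,
$$
\begin{aligned}
\|c-v\|^2-\|c-m_\pi\|^2+\operatorname{Var}\pi
&=\|v\|^2+\mathbb E_{w\sim\pi}\|w\|^2-2\|m_\pi\|^2-2\langle c,v-m_\pi\rangle\\
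&\le2s^2+4s\|c\|\\
&<16s^2=4k\gamma.
\end{aligned}
$$
Lemma 3.2 now gives $F_{x'}(c)\le F_x(c)$ and $F_x(c')\le F_{x'}(c')+\gamma$. Adding the inequalities (5) for $x$ and for $x'$ yields
$$\|c-c'\|^2\le\big(F_x(c')-F_{x'}(c')\big)+\big(F_{x'}(c)-F_x(c)\big)\le\gamma=\frac{4s^2}{k}.\qquad∎$$

When $k$ is large compared with the dimension, a linear potential gives a better bound.

**Lemma 3.4 (Selection in low dimension).** Let
$$\Psi(V,\theta)=\min_{v\in V}\langle\theta,v\rangle,\qquad\gamma=\frac{s}{2k},$$
and let $g_2(x)$ be the average of $\nabla F_x$ over the unit ball. Then $g_2(x)\in\operatorname{conv}V(x)$. If $x$ is regular and $x'=x\cup\{p\}$, then
$$\|g_2(x')-g_2(x)\|\le\frac{s\sqrt d}{4k}.$$

*Proof.* The function $F_x$ is a maximum of minima of finitely many affine functions with gradients in $V(x)$. It is therefore Lipschitz, and its gradient lies in $V(x)$ almost everywhere. This proves $g_2(x)\in\operatorname{conv}V(x)$.

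Let $\theta$ be uniform on the unit sphere. The divergence theorem gives
$$g_2(x)=d\cdot\mathbb E[F_x(\theta)\,\theta].$$
For regular $x$, the set $V^*$ has diameter at most $2s=4k\gamma$. Thus (3) holds on the whole sphere. By Lemma 3.2, the function $h=F_{x'}-F_x+\gamma/2$ satisfies $|h|\le\gamma/2$ there. Since $\mathbb E\theta=0$, every unit vector $e$ satisfies
$$\langle g_2(x')-g_2(x),e\rangle=d\cdot\mathbb E[h(\theta)\langle\theta,e\rangle]\le\frac{d\gamma}{2}\sqrt{\mathbb E\langle\theta,e\rangle^2}=\frac{s\sqrt d}{4k}.\qquad∎$$

### 3.3 Upper and lower bounds on the ratio

Let
$$J=\lceil\log_2(b/a)\rceil+1,\qquad\Lambda=\ln\frac{3(J+1)}{\delta},\qquad\lambda_0=\frac{400\Lambda}{\varepsilon}.$$
The threshold $\lambda_0$ depends neither on the dimension nor on the size of the dataset.

**Theorem 3.5.** Let $\lambda\ge\lambda_0$, and let $\alpha^\star$ be the infimum of the approximation ratios of private $\lambda$-local evaluators. Then
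$$\alpha^\star\le\min\Big\{2+230\,\Gamma\sqrt{\ln(4/\delta)},\ \ 4+\frac{216\,d}{\varepsilon\lambda}\Big\}.$$
If also $\delta\le\varepsilon/\sqrt d$, then
$$\alpha^\star\ge\max\Big\{\frac{2b}{a+b},\ \frac{\Gamma}{85}\Big\}.$$

The theorem follows from Lemmas 3.7 to 3.10. Table 1 summarizes the resulting regimes.

| locality | lower bound | upper bound |
|---|---|---|
| $\lambda<d$ | $\Omega\big(\frac1\varepsilon\sqrt{d/\lambda}\big)$ (Lemma 3.10) | $O\big(\frac1\varepsilon\sqrt{d\log(1/\delta)/\lambda}\big)$ (Lemma 3.7) |
| $\lambda\ge d$ | $\Omega\big(1+\frac{d}{\varepsilon\lambda}\big)$ (Lemmas 3.9, 3.10) | $O\big(1+\frac{d}{\varepsilon\lambda}\big)$ (Lemma 3.8) |
| $\lambda\to\infty$ | $\frac{2b}{a+b}$ (Lemma 3.9) | $2+o(1)$ (Lemma 3.7) |

*Table 1: Bounds on the approximation ratio for $\lambda\ge\lambda_0$ and $\delta\le\varepsilon/\sqrt d$.*

For the upper bounds, assume $\lambda\ge\lambda_0$ and set $k=\lfloor\lambda/8\rfloor$. Then
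$$k\ge\lambda/9\qquad\text{and}\qquad k\ge48\Lambda/\varepsilon. \tag{6}$$
Both of our evaluators have the following form.

1. **Choose the subset size.** Draw an integer $\xi$ with $|\xi|\le k-1$, with probability proportional to $e^{-\varepsilon|\xi|/3}$. Set $\ell=|x|-7k-\xi$.
2. **Choose the scale.** Draw independent Laplace variables $\nu$ of scale $6/\varepsilon$ and $\nu_0,\dots,\nu_{J-1}$ of scale $12/\varepsilon$. Set $s=2^ja$ for the first $j\in\{0,\dots,J-1\}$ with $q_{2^ja}(x)+\nu_j\le k/2+\nu$. If there is no such $j$, output $0$ and stop.
3. **Release.** Draw the output from a distribution $R_{\ell,s}(x)$, specified below, that uses $f$ only on subsets of $x$ of size at least $\ell$.

We always have $6k+1\le|x|-\ell\le\lambda$. The evaluator is therefore $\lambda$-local, and $V(x)\subseteq S_\lambda(x)$.

**Lemma 3.6 (Reduction to regular datasets).** Suppose that $R_{\ell,s}(x)$ and $R_{\ell,s}(x\cup\{p\})$ are $(\varepsilon/3,\delta/3)$-close whenever $x$ is regular for $\ell$ and $s$. Then the evaluator is private. Moreover, if $\operatorname{Rad}(x)\le b$, then with probability at least $1-\delta/3$ it chooses a scale $s\le2r(x)$ for which $x$ is regular.

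*Proof.* Let $\mathcal G$ be the event that all Laplace variables have absolute value at most $k/4$. By (6),
$$\Pr[\mathcal G^c]\le(J+1)e^{-\varepsilon k/48}\le\delta/3.$$
On $\mathcal G$, any chosen scale satisfies $q_s(x)\le k$, and the search stops no later than at the first scale with $q_s(x)=0$. Every scale $s\ge\operatorname{Rad}(x)$ has $q_s(x)=0$. If $\operatorname{Rad}(x)\le b$, the list contains such a scale that is at most $2r(x)$. This proves the second claim.

For privacy, fix neighbors $x,y$ in either order. In Step 1, the probabilities of each common value of $\ell$ differ by a factor of at most $e^{\varepsilon/3}$. Each distribution has one further value, of probability at most $e^{-\varepsilon(k-1)/3}\le\delta/3$. For fixed $\ell$, Step 2 is $(\varepsilon/3,0)$-private by (2) and the sparse vector fact. Thus the distributions $P_x$ and $P_y$ of the outcome of the first two steps are $(2\varepsilon/3,\delta/3)$-close.

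Fix an event $E$. Let $h_x$ and $h_y$ be the conditional probabilities of an output in $E$, as functions of the outcome of the first two steps. Consider a run on $x$ in which $\mathcal G$ holds.

- If no scale is chosen, then $h_x=h_y$.
- If a scale is chosen, then $|x|\ge\ell+6k+1$ and $q_s(x)\le k$. By (2), the smaller of $x$ and $y$ is regular.

In both cases, $h_x\le\min\{1,e^{\varepsilon/3}h_y\}+\delta/3$. Applying (1) gives
$$\mathbb E_{P_x}h_x\le\frac{2\delta}{3}+\mathbb E_{P_x}\min\{1,e^{\varepsilon/3}h_y\}\le\delta+e^\varepsilon\,\mathbb E_{P_y}h_y.\qquad∎$$

We now release the better of the two stable points.

**Lemma 3.7 (Upper bound with relaxed convex validity).** There is a private $\lambda$-local evaluator whose output, whenever $\operatorname{Rad}(x)\le b$, satisfies $\rho$-relaxed convex validity with probability at least $9/10$, where
$$\rho=230\,\Gamma\sqrt{\ln(4/\delta)}.$$
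In particular, it is a $(2+\rho)$-approximation.

*Proof.* Set
$$\Delta=s\cdot\min\Big\{\frac{2}{\sqrt k},\frac{\sqrt d}{4k}\Big\},\qquad\sigma=\frac{3\Delta}{\varepsilon}\sqrt{2\ln(4/\delta)}.$$
Let $g$ be the rule from Lemma 3.3 or Lemma 3.4 that attains this minimum. The choice depends only on $k$ and $d$. Take $R_{\ell,s}(x)=N(g(x),\sigma^2I)$. The Gaussian mechanism gives the hypothesis of Lemma 3.6, so the evaluator is private.

The point $g(x)$ lies in $\operatorname{conv}S_\lambda(x)$. With probability at least $1-\delta/3$, a scale $s\le2r(x)$ is chosen. By (6), we then have
$$\Delta\le\frac{12\sqrt{\min\{\lambda,d\}}}{\lambda}\,r(x)\qquad\text{and}\qquad\sigma\sqrt d\le51\,\Gamma\sqrt{\ln(4/\delta)}\;r(x).$$
By Markov's inequality, the noise has norm at most $\sigma\sqrt{20d}$ with probability at least $19/20$. Since $51\sqrt{20}<230$, relaxed validity follows. Lemma 3.1 gives the ratio. ∎

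If only the ratio is of interest, the logarithmic factor can be removed for $\lambda\ge d$.

**Lemma 3.8 (Upper bound for large locality).** There is a private $\lambda$-local evaluator with approximation ratio $4+216\,d/(\varepsilon\lambda)$.

*Proof.* Let $\eta=\varepsilon/6$ and $t=1+2d/(\eta k)$. For $c\in\mathbb R^d$, define
$$D_x(c)=\min\{|x\setminus z|:z\subseteq x,\ V(z)\subseteq B(c,ts)\},$$
with $\min\emptyset=\infty$. As in (2), we have $D_x\le D_{x\cup\{p\}}\le D_x+1$. Let $R_{\ell,s}(x)$ have density proportional to
$$w_x(c)=e^{-\eta D_x(c)}\,\mathbf 1[D_x(c)\le3k].$$
Each $c$ with $w_x(c)>0$ is within $ts$ of a point of $V(x)$, so $W_x=\int w_x$ is finite. If $W_x=0$, output $0$.

Let $x$ be regular, and let $y$ be either $x$ or $x\cup\{p\}$. The subset $z^*$ shows that $D_y\le k+1$ on $B(o,(t-1)s)$. In particular, $W_y>0$.

Conversely, if $D_y(c)\le3k$ with witness $z$, then $|z\cap z^*|\ge\ell$. The point $f(z\cap z^*)$ lies in both $B(c,ts)$ and $B(o,s)$, so $c\in B(o,(t+1)s)$. Comparing the volumes of the two balls, the probability of $\{D_y=3k\}$ under $R_{\ell,s}(y)$ is at most
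$$e^{-\eta(2k-1)}\Big(\frac{t+1}{t-1}\Big)^d\le e^{-\eta(k-1)}=:\zeta.$$
By (6), $\zeta\le e^{-\Lambda}\le\delta/6$.

Index the two datasets by $1$ and $2$ in either order, and write $R_1,R_2$ for their distributions. We have $w_1\le e^\eta w_2$ outside $\{D_1=3k\}$, and symmetrically. Hence, for every event $E$,
$$R_1(E)\le\zeta+e^\eta\frac{W_2}{W_1}R_2(E)\qquad\text{and}\qquad(1-\zeta)W_2\le e^\eta W_1.$$
Multiplying the first inequality by $1-\zeta$ and using the second gives $R_1(E)\le e^{2\eta}R_2(E)+2\zeta$. This is the hypothesis of Lemma 3.6.

When $x$ is regular and $s\le2r(x)$, the output is within $ts$ of a candidate value. Its error is therefore at most
$$(2+2t)\,r(x)=\Big(4+\frac{24d}{\varepsilon k}\Big)r(x)\le\Big(4+\frac{216\,d}{\varepsilon\lambda}\Big)r(x).\qquad∎$$

We turn to the lower bounds. The records are now points of $\mathbb R^d$, and $f$ is the mean, with $f(\emptyset)=0$. Both bounds hold for every $\lambda\ge1$ and for every private algorithm, even one that knows $f$ and is not local. The first is the private counterpart of the factor $2$ in [6].

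**Lemma 3.9 (Lower bound on the constant).** Every private $\alpha$-approximation for the mean satisfies $\alpha\ge2b/(a+b)\ge1$.

*Proof.* Choose a point $p$ of norm $2b$. Then $\operatorname{Rad}(\emptyset)=0$ and $\operatorname{Rad}(\{p\})=b$.

On the empty dataset, the output lies in $B(0,\alpha a)$ with probability at least $9/10$. By privacy, on $\{p\}$ it lies there with probability at least $(9/10-\delta)/e>1/10$. On $\{p\}$ it also lies in $B(p,\alpha b)$ with probability at least $9/10$. The two balls must intersect, so $2b\le\alpha(a+b)$. ∎

**Lemma 3.10 (Lower bound on the trade-off).** If $\delta\le\varepsilon/\sqrt d$, then every private $\alpha$-approximation for the mean satisfies $\alpha\ge\Gamma/85$.

*Proof.* Rescaling the records, the output, $a$ and $b$ by a common factor, we may assume
$$b=4\sqrt{(\lambda+d)/\lambda}.$$
Let $n=2\lambda$. Draw $\mu\sim N(0,\tau^2I)$, where $\tau$ is chosen below, and let $X_i=\mu+G_i$ for independent standard Gaussian vectors $G_1,\dots,G_n$. These points are almost surely distinct. Let $Y$ be the output on $x=\{X_1,\dots,X_n\}$.

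With probability at least $0.98$, the matrix with rows $G_i$ has operator norm at most
$$\sqrt{2\lambda}+\sqrt d+3\le4\sqrt{\lambda+d}.$$
In this case, the mean of any $m\ge\lambda$ records is within $4\sqrt{(\lambda+d)/m}\le b$ of $\mu$. Thus $\operatorname{Rad}(x)\le b$ and $\|f(x)-\mu\|\le b$. With $t=(\alpha+1)b$, accuracy implies
$$\Pr[\|Y-\mu\|\le t]\ge0.88.$$

Let $\varphi$ be the Euclidean projection onto $B(0,t)$, and set
$$T_i=\langle\varphi(Y-\mu),G_i\rangle.$$
We bound $\sum_i\mathbb E T_i$ from below using accuracy, and from above using privacy.

The map $\varphi$ is bounded and Lipschitz. Its divergence is $d$ inside the ball and nonnegative outside it. Conditionally on $X_1,\dots,X_n$ and $Y$, the vector $\mu$ has a Gaussian density whose logarithm has gradient $\sum_i(X_i-\mu)-\mu/\tau^2$. Integration by parts in $\mu$ gives
$$\sum_{i=1}^n\mathbb E T_i-\frac{\mathbb E\langle\varphi(Y-\mu),\mu\rangle}{\tau^2}=\mathbb E\big[(\operatorname{div}\varphi)(Y-\mu)\big]\ge0.88\,d.$$
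The second term on the left has absolute value at most $t\sqrt d/\tau$. For sufficiently large $\tau$, we obtain
$$\sum_{i=1}^n\mathbb E T_i\ge0.8\,d. \tag{7}$$

For the upper bound, let $Y_i'$ be the output on $x\setminus\{X_i\}$, and let $T_i'=\langle\varphi(Y_i'-\mu),G_i\rangle$. Given $\mu$ and $Y_i'$, the variable $T_i'$ is a centered Gaussian with standard deviation at most $t$. Its positive and negative parts therefore satisfy
$$\mathbb E(T_i')_+=\mathbb E(T_i')_-\le t/\sqrt{2\pi}.$$
Both $|T_i|$ and $|T_i'|$ are at most $t\|G_i\|$. Apply (1) conditionally on $\mu$ and the records, and then use $\mathbb E\|G_i\|\le\sqrt d$. This gives
$$\mathbb E(T_i)_+\le e^\varepsilon\,\mathbb E(T_i')_++\delta t\sqrt d,\qquad\mathbb E(T_i)_-\ge e^{-\varepsilon}\,\mathbb E(T_i')_--\delta t\sqrt d.$$
Since $\varepsilon\le1$ and $\delta\sqrt d\le\varepsilon$, it follows that
$$\mathbb E T_i\le\frac{e^\varepsilon-e^{-\varepsilon}}{\sqrt{2\pi}}\,t+2\delta t\sqrt d\le3\varepsilon t.$$

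Combining this with (7) yields $0.8\,d\le6\lambda\varepsilon(\alpha+1)b$, that is,
$$\alpha+1\ge\frac{d}{30\,\varepsilon\sqrt{\lambda(\lambda+d)}}\ge\frac{\Gamma}{30\sqrt2}.$$
By Lemma 3.9, $\alpha\ge1$. Hence $\alpha\ge\Gamma/(60\sqrt2)>\Gamma/85$. ∎

By Lemmas 3.1 and 3.10, any private evaluator with the validity guarantee of Lemma 3.7 must have $\rho\ge\Gamma/85-2$ when $\delta\le\varepsilon/\sqrt d$. Our distance to the convex hull is therefore also optimal, up to a factor $O(\sqrt{\log(1/\delta)})$, whenever $\Gamma\ge340$.

### 3.4 Worst-case stability of learning algorithms

The selection rule of Lemma 3.3 is also useful without noise. Soloff, Barber and Willett [19, 20] showed that averaging a bounded algorithm over random subsets makes it stable against the deletion of an *average* record. Uniform averaging cannot protect against the deletion of *every* record. For example, if $f(u)$ indicates whether $u$ contains a fixed record, then its average over the subsets of size $n-\lambda$ of an $n$-record dataset drops by $1-\lambda/n$ when that record is deleted. Data-dependent weights remove this obstacle.

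**Lemma 3.11 (Optimal worst-case stability).** Let $\lambda\ge7$ and $n\ge2\lambda$, and let $f$ take values in a ball of radius $s$ in a real Hilbert space. There is a deterministic rule $g$ on datasets of size $n-1$ or $n$ such that
$$g(x)\in\operatorname{conv}\{f(u):u\subseteq x,\ |u|\ge n-\lambda\} \tag{8}$$
and
$$\|g(x)-g(x\setminus\{p\})\|\le\frac{7s}{\sqrt\lambda}\qquad\text{for all }|x|=n\text{ and }p\in x.$$
The rule queries only the subsets that occur in (8). In dimension at least $2\lambda$, no rule satisfying (8) can guarantee a bound below $s/\sqrt{8\lambda}$.

*Proof.* Take $\ell=n-\lambda$ and $k=\lfloor(\lambda-1)/6\rfloor\ge\lambda/12$. Every dataset of size $n-1$ is regular, since $q_s$ is identically zero. The proofs of Lemmas 3.2 and 3.3 hold in any real Hilbert space. The rule $g_1$ therefore satisfies (8) and moves by at most $2s/\sqrt k\le7s/\sqrt\lambda$.

For the lower bound, choose records $p_1,\dots,p_{2\lambda}$ in a dataset $x$ of size $n$, and orthonormal vectors $e_1,\dots,e_{2\lambda}$. Define
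$$f(u)=\frac{s}{\sqrt{2\lambda}}\sum_{i:\,p_i\in u}e_i.$$
Every subset of $x$ that occurs in (8) contains at least $\lambda$ of the chosen records. Hence $\langle g(x),e_i\rangle\ge s/\sqrt{8\lambda}$ for some $i$. On the other hand, (8) forces $\langle g(x\setminus\{p_i\}),e_i\rangle=0$. ∎
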